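# Sampling Well-Conditioned Ridge-Separable Densities with Polylogarithmically Many Least-Squares Solves

Claude

*Autonomous unpublished manuscript*

**Abstract**

Higher-order Langevin algorithms gain accuracy from additional derivatives of the potential. At any fixed order their complexity bounds remain polynomial in the problem size, even for ridge-separable potentials $U(x)=\sum_{i=1}^n\phi_i(a_i^\top x)$. We show that for this class one derivative suffices for polylogarithmic complexity. Suppose that each $\phi_i$ is the sum of a Lipschitz function and a function with Lipschitz derivative, and that the target satisfies a log-Sobolev inequality with constant $\kappa$ in a metric adapted to these bounds. Given the vectors $a_i$ and evaluations of $\phi_i'$, our sampler reaches relative entropy $\varepsilon^2$ after $O(\kappa\log^3(n\kappa R/\varepsilon))$ weighted least-squares solves, where $R$ measures the gradient at the starting point. Kinks and nonconvex losses are allowed. As an application, gradient fields with uniformly convex, uniformly smooth interactions can be sampled in nearly linear time on every connected graph. For small ridge perturbations of a Gaussian, the regularity requirement is sharp: Lipschitz perturbations can be sampled in nearly linear time, while the problem is NP-hard for every Hölder exponent below one.

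## 1 Introduction

Posteriors of generalized linear models, total-variation models in imaging, and random interfaces in statistical physics all have densities of the form

$$\pi(x)\propto e^{-U(x)},\qquad U(x)=\sum_{i=1}^n\phi_i(a_i^\top x),\qquad x\in\mathbb R^d. \tag{1}$$

Such potentials are called *ridge-separable*. When the losses $\phi_i$ are quadratic, one least-squares solve produces an exact sample. For other losses, the usual approach is to discretize a diffusion, and the discretization error grows with the dimension.

Lifting the diffusion reduces this error. Mou et al. (2021) obtained $\widetilde O(d^{1/4}\varepsilon^{-1/2})$ iterations for smooth, strongly convex potentials of the form (1) from third-order Langevin dynamics. Mahajan et al. (2025) developed the Picard–Lagrange scheme for dynamics of any order $K$, and asked for a scheme that improves the dependence on $d$ as well as on $\varepsilon$. The revised version of their paper studies (1) directly. For well-conditioned targets with $K-1$ bounded derivatives, it obtains

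$$\widetilde O\big(\max\{\sqrt n,\ d^{1/(2K-2)}\}\ \varepsilon^{-1/(K-1)}\big) \tag{2}$$

gradient evaluations. Each gain in order costs another derivative, and the factor $\sqrt n$ persists. The hinge, quantile and absolute-value losses do not have even a continuous first derivative. This leads to the question studied here:

> *Can a lift remove the polynomial dependence on $n$, $d$ and $1/\varepsilon$ for ridge-separable targets, and how many derivatives does it need?*

The Picard–Lagrange scheme treats the linear part of the drift exactly and replaces the rest by a polynomial in time. We instead expand the nonlinear part in Gaussian kernels in space, and represent this expansion by a Poisson process of auxiliary observations. Given these observations, $x$ is Gaussian, so no dynamics remain to be discretized. The difficulty is to show that the observations, some of which are extremely precise, retain only a fraction of the information in $x$.

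The paper has three contributions.

1. Under a log-Sobolev inequality, the resulting sampler needs $\kappa$ times polylogarithmically many least-squares solves from a cold start. The derivatives $\phi_i'$ need only be Lipschitz up to a bounded additive term (Theorem 1).
2. At bounded condition number, this gives nearly linear running time for fields on graphs and for nonsmooth regression posteriors (Corollaries 1 and 2).
3. For small ridge perturbations of a Gaussian, Lipschitz regularity is the threshold in the Hölder scale between nearly linear time and NP-hardness (Theorem 2).

**Related works.** Lee et al. (2018) obtain polylogarithmic complexity for strongly convex potentials (1) with analytic losses. Their bound also depends on the incoherence parameter $\|AA^\top\|_{\infty\to\infty}$, where $A$ has rows $a_i^\top$. For general well-conditioned potentials with Lipschitz gradient, Chen et al. (2026) reach high accuracy with $\widetilde O(d^{1/5})$ queries, and OpenAI (2026) reaches constant accuracy with $d^{o(1)}$ queries. Zhou and Suzuki (2026) prove that $\exp(\Omega(\log^{1/3}d))$ queries are necessary in that setting, so a polylogarithmic bound requires further assumptions. General methods for nonsmooth potentials (Gopi et al., 2022; Fan et al., 2023) scale with the squared Lipschitz constant of the whole nonsmooth part, which here can be of order $n$.

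Ascolani et al. (2024) show that coordinate Gibbs sampling needs $\widetilde O(\kappa d)$ sequential updates for strongly convex potentials that are smooth up to a separable term. For smooth losses and bounded Euclidean condition number, this already implies nearly linear time for (1). It does not cover kinks along general directions, and its condition number can be polynomially large on graphs.

Augmentations with Gaussian conditionals are classical for particular losses (Albert and Chib, 1993; Park and Casella, 2008; Polson et al., 2013), and Kuric et al. (2025) develop them for products of Gaussian mixtures. Lee and Zhang (2024) and Ascolani and Zanella (2025) prove mixing bounds for specific models. Our construction combines the proximal sampler (Lee et al., 2021; Chen et al., 2022), in the row-wise form of split Gibbs sampling (Vono et al., 2022), with Poisson auxiliary variables, which Zhang and De Sa (2019) used to cancel bounded factors. The analysis uses Föllmer's drift in the manner of Lehec (2013) and a shifted coupling as in Arnaudon et al. (2006). Controlling covariances scale by scale is central to Chen and Eldan (2022) and Bauerschmidt et al. (2024).

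**Organization.** Section 2 gives the assumptions. Sections 3 and 4 construct the lift and the algorithm. Section 5 states the results, Section 6 proves the main theorem, and Section 7 discusses limitations. The appendix contains the remaining proofs.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|x\|_H^2=x^\top Hx$. The matrix $A\in\mathbb R^{n\times d}$ has nonzero rows $a_i^\top$ and $\operatorname{nnz}(A)$ nonzero entries.

### 2.1 Assumptions on U

**Assumption 1 (One derivative).** Each $\phi_i$ is the integral of a Borel function $\phi_i'$ with

$$|\phi_i'(s)-\phi_i'(t)|\le\beta_i|s-t|+G_i\qquad\text{for all }s,t\in\mathbb R. \tag{3}$$

We are given weights $w_i>0$ such that $H=\sum_iw_ia_ia_i^\top$ is invertible and

$$\beta_i\le w_i,\qquad G_i\le w_i\|a_i\|_{H^{-1}}. \tag{4}$$

The sum of a function with $\beta_i$-Lipschitz derivative and a $(G_i/2)$-Lipschitz function satisfies (3). Any positive weights satisfy (4) after multiplication by a large constant. The second condition in (4) treats a jump of size $G_i$ as curvature spread over the natural scale $\|a_i\|_{H^{-1}}$ of $a_i^\top x$.

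**Assumption 2 (Log-Sobolev inequality).** The function $e^{-U}$ is integrable, and for some $\kappa\ge1$,

$$\mathrm{KL}(\mu\|\pi)\le\frac\kappa2\,\mathbb E_\mu\Big\|\nabla\log\frac{d\mu}{d\pi}\Big\|_{H^{-1}}^2$$

for all $\mu$ with a positive, locally Lipschitz density.

This holds if $U(x)-\|x\|_H^2/(2\kappa)$ is convex. See Bakry et al. (2014) for this criterion and the other standard functional inequalities used below.

### 2.2 Convergence Metrics and Notations

The main theorem bounds relative entropy. The bound $\mathrm{KL}(\mu\|\pi)\le\varepsilon^2$ implies total variation at most $\varepsilon$, and Wasserstein distance at most $\sqrt{2\kappa}\,\varepsilon$ in the $H$-norm.

For running times we allow inexact linear solves. An output $\widehat X$ is *$\varepsilon$-accurate* if it can be coupled with $X\sim\pi$ so that $\mathbb P(\|\widehat X-X\|_H>\varepsilon)\le\varepsilon$. Arithmetic operations, standard scalar random draws and evaluations of $\phi_i'$ have unit cost. For a starting point $x_0$, set

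$$\nabla U(x_0)=\sum_i\phi_i'(a_i^\top x_0)a_i,\qquad R=2+\|\nabla U(x_0)\|_{H^{-1}}.$$

The notation $\widetilde O$ in our results hides powers of $\log(nd\kappa R/\varepsilon)$. We write $g_r$ for the centered Gaussian density with covariance $rI$, and $P_rf=f*g_r$.

**Normalization.** Replacing $(a_i,\phi_i,G_i)$ by $(\sqrt{w_i}\,a_i,\ \phi_i(\cdot/\sqrt{w_i}),\ G_i/\sqrt{w_i})$ leaves $U$ and $H$ unchanged and makes all weights equal to one. The algorithm is run after this rescaling. It commutes with linear changes of $x$, so in its analysis we may also take $H=I$. Then

$$A^\top A=I,\qquad|\phi_i'(s)-\phi_i'(t)|\le|s-t|+G_i,\qquad G_i\le\|a_i\|\le1. \tag{5}$$

## 3 The Poisson–Gaussian Lift

We first treat bounded losses. Fix $\Lambda\ge1$, let $r_0=e^{-\Lambda}$, and write $\bar f=P_{2r_0}f$.

**Definition 1.** For $G\in[0,1]$, a function $f:\mathbb R\to\mathbb R$ is *$G$-admissible* if $|f|\le8$ and $f$ is the integral of a function satisfying $|f'(s)-f'(t)|\le10|s-t|+G$.

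With $\xi\sim\mathcal N(0,1)$, Gaussian integration by parts gives

$$(P_rf)''(t)=r^{-1/2}\,\mathbb E\big[\xi\,\big(f'(t+\sqrt r\xi)-f'(t)\big)\big]. \tag{6}$$

Hence $|(P_rf)''|\le M_G(r):=10+G/\sqrt r$ for admissible $f$. Define a measure on variances and an acceptance probability by

$$\mathsf m_G(dr)=2M_G(r)\mathbf 1_{[r_0,1]}(r)\,dr+16\,\delta_2(dr),\qquad
p_f(r,t)=\begin{cases}\dfrac12+\dfrac{(P_rf)''(t)}{2M_G(r)},&r\le1,\\[2mm]\dfrac12-\dfrac{f(t)}{16},&r=2.\end{cases}$$

Then $p_f\in[0,1]$, and the total mass $|\mathsf m_G|$ is at most $40$.

**Lemma 1 (Gaussian expansion).** *For every $G$-admissible $f$ and every $s$,*

$$\iint p_f(r,t)\,g_r(t-s)\,dt\,\mathsf m_G(dr)=\tfrac12|\mathsf m_G|-\bar f(s).$$

*Proof.* The left side equals $\frac12|\mathsf m_G|+\int_{r_0}^1(P_{2r}f)''(s)\,dr-P_2f(s)$. Now use $\partial_rP_{2r}f=(P_{2r}f)''$. □

Let $f_i$ be $G_i$-admissible for each $i$. Given $x$, generate observations independently for each row as follows.

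1. Draw a Poisson process of variances $r$ with intensity $\mathsf m_{G_i}$.
2. For each variance, draw $t\sim\mathcal N(a_i^\top x,r)$.
3. Retain the triple $(i,r,t)$ with probability $p_{f_i}(r,t)$.

Let $\mathcal O$ be the set of retained triples, and let $\mathcal Q$ be the Markov kernel $x\mapsto\mathcal O$. Only the second step depends on $x$. Define

$$F(x)=\sum_i\bar f_i(a_i^\top x),\qquad\nu_{\tau,y}(dx)\propto e^{-F(x)}g_\tau(x-y)\,dx. \tag{7}$$

**Lemma 2 (Gaussian conditionals).** *If $X\sim\nu_{\tau,y}$ and $\mathcal O\sim\mathcal Q(X,\cdot)$, then $X$ given $\mathcal O$ has density proportional to*

$$g_\tau(x-y)\prod_{(i,r,t)\in\mathcal O}g_r(t-a_i^\top x).$$

*Proof.* Given $x$, the retained points of row $i$ form a Poisson process with intensity $p_{f_i}(r,t)g_r(t-a_i^\top x)\,dt\,\mathsf m_{G_i}(dr)$. Its likelihood is the product of the intensities at the points times the exponential of minus the total intensity. By Lemma 1, that exponential is a constant multiple of $e^{\bar f_i(a_i^\top x)}$. These factors cancel $e^{-F(x)}$. □

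## 4 The Algorithm

To handle unbounded losses, we localize each one around a random anchor $z$. For a loss $\phi$ as in (5), define

$$h_z(s)=\phi'(s)-\phi'(z)+2(s-z),\qquad\chi(v)=\min\{1,(2-|v|)_+\},\qquad f_z(s)=\int_z^s\chi(t-z)h_z(t)\,dt.$$

**Lemma 3 (Localization).** *The function $f_z$ is $G$-admissible and $4$-Lipschitz. Moreover,*

$$\phi(s)=\phi(z)+\phi'(z)(s-z)-(s-z)^2+f_z(s)+e_z(s), \tag{8}$$

*where $0\le e_z(s)\le2(s-z)^2\,\mathbf 1\{|s-z|>1\}$.*

*Proof.* We have $|h_z(s)|\le3|s-z|+1$. Thus $|f_z'|\le4$, and $|f_z|\le8$ because $f_z'$ vanishes outside $[z-2,z+2]$. If $t$ lies in this interval, then $|h_z(t)|\le7$, so for every $s$,

$$|f_z'(s)-f_z'(t)|\le|h_z(s)-h_z(t)|+7|s-t|\le10|s-t|+G.$$

If neither point lies in the interval, the difference is zero.

Identity (8) holds with $e_z(s)=\int_z^s(1-\chi(t-z))h_z(t)\,dt$. The integrand vanishes for $|t-z|\le1$. For $|t-z|\ge1$, we have $0\le\operatorname{sgn}(t-z)h_z(t)\le4|t-z|$, which gives the bounds on $e_z$. □

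We write $f_{i,z}$ and $e_{i,z}$ for these functions when $\phi=\phi_i$.

> **Algorithm 1** Poisson–Gaussian sampler
>
> **Require:** starting point $x_0$; parameters $\Lambda$, $\tau$, $N$.
>
> Set $\eta=\tau/(1+2\tau)$ and draw $X_0\sim\mathcal N(x_0,H^{-1})$.
>
> **for** $k=0,\dots,N-1$ **do**
>
> 1. For each row $i$, draw an anchor $z_i\sim\mathcal N(a_i^\top X_k,\eta)$.
> 2. Draw $\mathcal O\sim\mathcal Q(X_k,\cdot)$ using the functions $f_i=f_{i,z_i}$.
> 3. For each row $i$, set
> $$\lambda_i=\frac1\tau+\sum_{(r,t):\,(i,r,t)\in\mathcal O}\frac1r,\qquad b_i=\frac{z_i}\tau-\phi_i'(z_i)+\sum_{(r,t):\,(i,r,t)\in\mathcal O}\frac tr.$$
> 4. Draw $\xi\sim\mathcal N(0,I_n)$ and set
> $$X_{k+1}=\arg\min_x\sum_i\lambda_i\Big(a_i^\top x-\frac{b_i}{\lambda_i}-\frac{\xi_i}{\sqrt{\lambda_i}}\Big)^2.$$
>
> **return** $X_N$.

Step 4 samples the Gaussian with precision $\sum_i\lambda_ia_ia_i^\top$ and linear term $A^\top b$. The initial draw takes one solve of the same kind. Steps 1–3 run in parallel over the rows, with $O(1)$ expected evaluations of each $\phi_i'$. No numerical integration is needed, as Appendix A shows.

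## 5 Main Results

**Theorem 1.** *There are universal constants $c_*,C>0$ with the following property. Under Assumptions 1 and 2, let $\varepsilon\in(0,1)$ and $x_0\in\mathbb R^d$, and choose*

$$\Lambda=C\log\frac{2n\kappa}\varepsilon,\qquad\tau=\frac{c_*}{\Lambda^2},\qquad N=\Big\lceil\frac{C\kappa}\tau\log\frac{n\kappa R}\varepsilon\Big\rceil.$$

*Then Algorithm 1 satisfies $\mathrm{KL}(\operatorname{Law}(X_N)\|\pi)\le\varepsilon^2$. The number of least-squares solves, and the expected number of evaluations of each $\phi_i'$, are*

$$O\big(\kappa\log^3(n\kappa R/\varepsilon)\big).$$

*If all $G_i=0$, one may take $\tau=c_*/\Lambda$, and the exponent $3$ becomes $2$.*

For uniformly convex and smooth losses, $\kappa$ does not depend on the design.

**Corollary 1.** *Suppose that every loss is $m$-strongly convex and satisfies (3) with constants $\beta$ and $G$.*

*(a) If $G=0$ and $A$ has full column rank, Theorem 1 applies with $\kappa=\beta/m$. An $\varepsilon$-accurate sample takes expected time $\widetilde O(\kappa(\operatorname{nnz}(A)+d^\omega))$, where $O(d^\omega)$ is the cost of matrix multiplication.*

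*(b) Let $U(x)=\sum_{uv\in E}\phi_{uv}(x_u-x_v)$ on a connected graph of maximum degree $\Delta$, with one vertex pinned to zero. Theorem 1 applies with $\kappa=\max\{\beta,G^2\Delta\}/m$. An $\varepsilon$-accurate sample takes expected work $\widetilde O(\kappa|E|)$ and parallel depth $\widetilde O(\kappa)$.*

Under a Euclidean log-Sobolev inequality, the solves take nearly linear time for every design.

**Corollary 2.** *Let $U(x)=\frac m2\|x\|^2+\sum_i\phi_i(a_i^\top x)$, where $m\ge0$ and the losses satisfy (3) with $\beta_i+G_i>0$. Set*

$$L=2m+4\Big\|\sum_i\beta_ia_ia_i^\top\Big\|+16\Big\|\sum_iG_i\frac{a_ia_i^\top}{\|a_i\|}\Big\|^2.$$

*Suppose that $\pi$ satisfies the inequality of Assumption 2 in the Euclidean norm with constant $1/\alpha$, where $\alpha\le L$. Then Theorem 1 applies with $\kappa=L/\alpha$ and a metric $\frac L2I\preceq H\preceq LI$. An $\varepsilon$-accurate sample takes expected time $\widetilde O(\kappa(\operatorname{nnz}(A)+d))$.*

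**Remark 5.1.** For convex losses and $m>0$, one may take $\alpha=m$. This covers the logistic, Huber, hinge and quantile losses with a Gaussian prior. In the setting of (2), the rows are unit vectors and $\|A\|$ and $\kappa$ are bounded. Corollary 2 then costs as much as polylogarithmically many gradient evaluations, however large $n$ is. Unlike the Picard–Lagrange scheme, it needs the individual rows and losses, and its linear solver is sequential.

The last result concerns a class for which no functional inequality is assumed.

**Theorem 2.** *Consider $U(x)=\frac12\|x\|^2+\sum_{i=1}^n\phi_i(a_i^\top x)$ with $\|a_i\|=1$, $\|A\|\le2$ and $|\phi_i|\le1$. Measure accuracy in the Euclidean norm.*

*(a) There is a universal $c_0>0$ such that, if every $\phi_i$ is $c_0/\log(2n)$-Lipschitz, then $\pi$ has Euclidean log-Sobolev constant at most $30$. An $\varepsilon$-accurate sample takes expected time $\widetilde O(\operatorname{nnz}(A)+d)$.*

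*(b) Fix $\sigma\in(0,1)$. Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time algorithm returns $(1/n)$-accurate samples for all such potentials with*

$$|\phi_i(s)-\phi_i(t)|\le3n^{-(1-\sigma)/4}|s-t|^\sigma.$$

*This holds even when each $\phi_i$ is an explicitly given multiple of a cosine.*

## 6 Proofs

Section 6.1 states the contraction property of the lift. Section 6.2 deduces Theorem 1 from it, and Section 6.3 proves it.

### 6.1 Settings

In Sections 6.1 and 6.3, we assume only that $A^\top A\preceq I$ and that each $f_i$ is $G_i$-admissible with $G_i\le\|a_i\|$. The objects $F$, $\nu_{\tau,y}$ and $\mathcal Q$ are those of Section 3.

**Proposition 1 (Contraction of the lift).** *There is a universal $c_*\in(0,10^{-3})$ such that the following holds. Suppose that $\tau\le c_*/\Lambda^2$, or that all $G_i=0$ and $\tau\le c_*/\Lambda$. Then for every $y$ and every probability measure $\mu$,*

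$$\mathrm{KL}(\mu\mathcal Q\,\|\,\nu_{\tau,y}\mathcal Q)\le\tfrac12\,\mathrm{KL}(\mu\,\|\,\nu_{\tau,y}).$$

### 6.2 Error Decomposition

We work under (5). Let $E_k=\mathrm{KL}(\operatorname{Law}(X_k)\|\pi)$ and $\delta=6n\sqrt{r_0}$. The error after one step has three sources: the localization of the losses, the information kept by the anchors, and the information kept by the observations.

**Proposition 2 (One-step bound).** *For $\tau$ as in Proposition 1,*

$$E_{k+1}\le\Big(1-\frac\eta{4\kappa}\Big)E_k+6\delta.$$

*Proof.* **Localization.** Let $\Gamma(dx,dz)=\pi(dx)\,g_\eta(z-Ax)\,dz$. Define a probability measure $\widetilde\Gamma\propto e^D\Gamma$, where

$$D(x,z)=\sum_i\big(e_{i,z_i}+f_{i,z_i}-\bar f_{i,z_i}\big)(a_i^\top x).$$

Since $f_{i,z}$ is $4$-Lipschitz, $|f_{i,z}-\bar f_{i,z}|\le6\sqrt{r_0}$. Lemma 3 therefore gives $D\ge-\delta$ everywhere.

Let $v\sim\mathcal N(0,\eta)$. Since $\eta\le1/(16\Lambda)$,

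$$\mathbb E\big[e^{2v^2}\mathbf 1\{|v|>1\}\big]\le e^{-1/(8\eta)}\,\mathbb E\,e^{v^2/(4\eta)}=\sqrt2\,e^{-1/(8\eta)}\le\delta/n.$$

The anchors are independent given $x$, so $e^{-\delta}\le\mathbb E_\Gamma[e^D\mid x]\le e^{2\delta}$ for every $x$. Writing $\widetilde\pi$ for the $x$-marginal of $\widetilde\Gamma$, we obtain

$$\widetilde\Gamma\ge e^{-3\delta}\,\Gamma,\qquad\widetilde\pi\le e^{3\delta}\,\pi. \tag{9}$$

**Anchors.** Let $\Gamma_k$ be the joint law of $X_k$ and its anchors, and let a superscript $z$ denote the anchor marginal. Under Assumption 2, the forward step of the proximal sampler satisfies

$$\mathrm{KL}(\mu*g_\eta\,\|\,\pi*g_\eta)\le\frac{\mathrm{KL}(\mu\|\pi)}{1+\eta/\kappa}$$

(Chen et al., 2022). This follows from the de Bruijn identity, because $\pi*g_t$ has log-Sobolev constant at most $\kappa+t$.

The vector $A^\top z$ equals $x$ plus $\mathcal N(0,\eta I)$ noise, and the component of $z$ orthogonal to the range of $A$ is independent noise. Together with (9), this gives

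$$\mathrm{KL}(\Gamma_k\|\widetilde\Gamma)\le E_k+3\delta,\qquad\mathrm{KL}(\Gamma_k^z\|\widetilde\Gamma^z)\le\frac{E_k}{1+\eta/\kappa}+3\delta. \tag{10}$$

**Observations.** By (8) and $1/\eta-2=1/\tau$, the conditional law $\widetilde\Gamma(\cdot\mid z)$ is $\nu_{\tau,y}$, with $f_i=f_{i,z_i}$ and $y=\sum_i(z_i-\tau\phi_i'(z_i))a_i$.

Extend both $\Gamma_k$ and $\widetilde\Gamma$ by drawing $\mathcal O$ as in Step 2. By Lemma 2, Step 4 samples the conditional law of $x$ given $(z,\mathcal O)$ under the extension of $\widetilde\Gamma$. Data processing, the chain rule and Proposition 1 now give

$$\begin{aligned}
\mathrm{KL}(\operatorname{Law}(X_{k+1})\|\widetilde\pi)
&\le\mathrm{KL}(\Gamma_k^z\|\widetilde\Gamma^z)+\tfrac12\,\mathbb E_{z\sim\Gamma_k^z}\,\mathrm{KL}\big(\Gamma_k(\cdot\mid z)\,\|\,\widetilde\Gamma(\cdot\mid z)\big)\\
&=\tfrac12\,\mathrm{KL}(\Gamma_k^z\|\widetilde\Gamma^z)+\tfrac12\,\mathrm{KL}(\Gamma_k\|\widetilde\Gamma).
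\end{aligned}$$

By (9), replacing $\widetilde\pi$ by $\pi$ costs at most $3\delta$. The claim follows from (10) and $\eta\le\kappa$. □

*Proof of Theorem 1.* By (5), $\sum_iG_i^2\le d$, and hence $\|\nabla U(x)-\nabla U(x_0)\|\le\|x-x_0\|+\sqrt d$. Applying Assumption 2 to $\mathcal N(x_0,I)$ gives $E_0\le\frac\kappa2(R+3\sqrt d)^2$. Iterating Proposition 2,

$$E_N\le e^{-N\eta/(4\kappa)}E_0+\frac{144\,\kappa n\,e^{-\Lambda/2}}\eta.$$

Since $\eta\ge\tau/2$ and $d\le n$, both terms are at most $\varepsilon^2/2$ when $C$ is large enough. □

### 6.3 Bounds for the Observation Kernel

Summing over all Poisson points, whether retained or not, define

$$S=\sum_{(i,r)}\frac{a_ia_i^\top}r,\qquad\Pi=I-(I+\tau S)^{-1},\qquad q(\tau)=\|\mathbb E\,\Pi\|.$$

The law of $S$ does not depend on $x$. Also define

$$V_s=-\log P_se^{-F},\qquad\ell(s)=\sup_y\|\nabla^2V_s(y)\|,\qquad\rho(\tau)=2q(\tau)+2\tau\int_0^\tau\ell(s)^2\,ds.$$

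The function $F$ is bounded and has bounded derivatives, so $\ell$ is bounded. We first bound $q$. We then show that $\rho$ bounds the contraction coefficient, and that the contraction coefficient in turn bounds $\ell$. An induction over scales closes the argument.

**Random observations.** When $G_i>0$, the matrix $\mathbb ES$ can be of order $r_0^{-1/2}$, so the bound $\Pi\preceq\tau S$ is too weak. We use a sweep of random projections, as in the Kaczmarz method (Strohmer and Vershynin, 2009), ordered by increasing precision.

**Lemma 4.** *For $\tau\le1$, we have $q(\tau)\le C_1(\sqrt\tau+\tau\Lambda)$ with $C_1=8000$.*

*Proof.* For a unit vector $v$,

$$v^\top\Pi v=\min_u\big\{\|u-v\|^2+\tau u^\top Su\big\}. \tag{11}$$

Call a point $(i,r)$ *coarse* if $r\ge\tau\|a_i\|^2$, and *fine* otherwise. The two families are independent. Integrating $1/r$ against $\mathsf m_{G_i}$ and using $G_i\le\|a_i\|$ gives

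$$\tau\,\mathbb E S_{\rm coarse}\preceq(20\tau\Lambda+8\tau+4\sqrt\tau)\,I. \tag{12}$$

Fine points have intensity at most $22\|a_i\|r^{-1/2}\,dr$. In the variable $\theta=44\sqrt r/\|a_i\|$, this bound becomes $\|a_i\|^2\,d\theta$, and

$$\theta\in[\theta_0,\theta_1]:=[44\sqrt{r_0},\,44\sqrt\tau].$$

If this interval is empty, take $u=v$ and use (12). Otherwise, adding points only increases (11), so we may assume that the intensity is exactly $\|a_i\|^2\,d\theta$ on the whole interval. With $\hat a_i=a_i/\|a_i\|$, a fine point contributes $(\theta_1/\theta)^2(\hat a_i^\top u)^2$ to (11).

Starting from $v$, apply the projection $I-\hat a_i\hat a_i^\top$ for each fine point, in decreasing order of $\theta$. Call the result $u$. Let $v_\theta$ be the vector obtained after the points with marks above $\theta$. Let $Q_\theta$ be the ordered product of the projections with marks below $\theta$.

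These two objects are independent, and both have norm at most one. Also, $\mathbb EQ_\theta=\exp(-(\theta-\theta_0)A^\top A)$. Hence $T_\theta=Q_\theta-I$ satisfies, for every fixed $w$,

$$\mathbb E\|T_\theta w\|^2\le2w^\top(I-\mathbb EQ_\theta)w\le2\theta\|w\|^2. \tag{13}$$

In particular, $\mathbb E\|u-v\|^2\le2\theta_1$.

By the Mecke formula (Last and Penrose, 2017, Theorem 4.1), the expected contribution of the fine points is

$$\int_{\theta_0}^{\theta_1}\frac{\theta_1^2}{\theta^2}\sum_i\mathbb E\big(a_i^\top Q_\theta(I-\hat a_i\hat a_i^\top)v_\theta\big)^2\,d\theta.$$

Since $a_i^\top(I-\hat a_i\hat a_i^\top)=0$, the expression being squared equals

$$a_i^\top T_\theta v_\theta-(\hat a_i^\top T_\theta\hat a_i)(a_i^\top v_\theta).$$

By (13), independence and $A^\top A\preceq I$, the expected sum of squares of each of these two terms is at most $2\theta$. The integral is therefore at most

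$$8\theta_1^2\log(\theta_1/\theta_0)\le4\theta_1^2\Lambda.$$

Finally, $u$ is independent of the coarse points and $\|u\|\le1$. Adding (12) gives $\mathbb E\,v^\top\Pi v\le92\sqrt\tau+7772\,\tau\Lambda$. □

**Entropy contraction.** We use two facts about a Brownian motion $W$ (Lehec, 2013). For any adapted drift $u$, the law of $W+\int u$ has relative entropy at most $\frac12\mathbb E\int\|u\|^2$ with respect to Wiener measure. Conversely, every law of finite relative entropy has such a representation with equality, given by Föllmer's drift.

**Lemma 5.** *For all $\tau$, $y$ and $\mu$, we have $\mathrm{KL}(\mu\mathcal Q\|\nu_{\tau,y}\mathcal Q)\le\rho(\tau)\,\mathrm{KL}(\mu\|\nu_{\tau,y})$.*

*Proof.* Write $\nu=\nu_{\tau,y}$ and assume $\mathrm{KL}(\mu\|\nu)<\infty$. Let $\mathbb P$ be the law on $[0,\tau]$ of

$$dY_t=-\nabla V_{\tau-t}(Y_t)\,dt+dW_t,\qquad Y_0=y. \tag{14}$$

This is the Doob transform of Brownian motion by $e^{-F}$, so its endpoint has law $\nu$. The drift is Lipschitz, so (14) defines a bijection between driving paths and solution paths.

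Reweight $\mathbb P$ by $\frac{d\mu}{d\nu}(Y_\tau)$ and apply Föllmer's representation to the driving path. This yields a process with

$$dY_t=\big(v_t-\nabla V_{\tau-t}(Y_t)\big)dt+dW_t,\qquad Y_\tau\sim\mu,\qquad\mathbb E\int_0^\tau\|v_t\|^2dt=2\,\mathrm{KL}(\mu\|\nu).$$

The retention step does not depend on $x$. By data processing, it suffices to bound the relative entropy of all observations, retained or not. Their labels $(i,r)$ are independent of $Y$, so we condition on them. The standardized observations are then $BY_\tau+Z$, where $B^\top B=S$ and $Z$ is an independent standard Gaussian vector.

Set

$$\Delta_t=(I-\Pi)\int_0^tv_s\,ds,\qquad Y_t'=Y_t-\Delta_t.$$

Then $Y'$ solves (14) with the additional adapted drift

$$u_t=\Pi v_t+\nabla V_{\tau-t}(Y_t')-\nabla V_{\tau-t}(Y_t).$$

Moreover, $BY_\tau+Z=BY'_\tau+(Z+B\Delta_\tau)$. By the chain rule and convexity, the relative entropy of $(Y',\,Z+B\Delta_\tau)$ with respect to $\mathbb P\otimes\mathcal N(0,I)$ is at most

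$$\frac12\,\mathbb E\int_0^\tau\|u_t\|^2dt+\frac12\,\mathbb E\|B\Delta_\tau\|^2. \tag{15}$$

Thus (15) also bounds the relative entropy of the observations given their labels.

We have $\tau(I-\Pi)S(I-\Pi)=\Pi-\Pi^2$. The Cauchy–Schwarz inequality therefore gives

$$\|B\Delta_\tau\|^2\le\int_0^\tau v_t^\top(\Pi-\Pi^2)v_t\,dt,\qquad
\frac12\|u_t\|^2\le v_t^\top\Pi^2v_t+\tau\,\ell(\tau-t)^2\int_0^\tau\|v_s\|^2ds.$$

Hence (15) is at most

$$\mathbb E\int_0^\tau v_t^\top\Pi v_t\,dt+\tau\Big(\int_0^\tau\ell(s)^2ds\Big)\,\mathbb E\int_0^\tau\|v_t\|^2dt.$$

The drift $v$ is independent of $\Pi$. Averaging over the labels proves the lemma. □

**Curvature at each scale.** The next lemma provides a crude bound, which extends an estimate to a larger scale, and a sharper bound, which restores the constant.

**Lemma 6.** *(i) If $h\,\ell(s)\le\frac12$, then $\ell(s+h)\le2\ell(s)$.*

*(ii) If $\rho(\tau)\le\frac12$, then $\ell(\tau)\le2\rho(\tau)/\tau$.*

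*Proof.* Differentiation shows that

$$\nabla^2V_{s+h}(y)=h^{-1}\big(I-h^{-1}\operatorname{Cov}(X)\big), \tag{16}$$

where $X$ has density proportional to $e^{-V_s(x)}g_h(x-y)$.

For (i), the potential of $X$ has Hessian between $(1/h-\ell(s))I$ and $(1/h+\ell(s))I$. The Brascamp–Lieb and Cramér–Rao inequalities place $\operatorname{Cov}(X)$ between the inverses of these matrices. Now apply (16).

For (ii), let $X\sim\nu_{\tau,y}$. Take a bounded centered function $\psi$ and apply Lemma 5 to $\mu=(1+t\psi)\nu_{\tau,y}$. Dividing by $t^2$ and letting $t\to0$ gives

$$\operatorname{Var}\big(\mathbb E[\psi(X)\mid\mathcal O]\big)\le\rho(\tau)\operatorname{Var}\psi(X).$$

By density this holds for all square-integrable $\psi$, including linear functions.

By Lemma 2, $\operatorname{Cov}(X\mid\mathcal O)$ lies between $\tau(I-\Pi)$ and $\tau I$. The law of total covariance then gives

$$(1-q(\tau))\,I\preceq\tau^{-1}\operatorname{Cov}(X)\preceq(1-\rho(\tau))^{-1}I.$$

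Since $q\le\rho\le\frac12$, the claim follows from (16) with $s=0$ and $h=\tau$. □

*Proof of Proposition 1.* Set $C_2=16C_1$, $c_*=(48C_2)^{-2}$ and $\tau_*=c_*/\Lambda^2$. For $\tau\le\tau_*$ we have $\tau\Lambda\le\sqrt{c_*\tau}$. Lemma 4 therefore gives the implication

$$\int_0^\tau\ell^2\le6C_2^2\Lambda\quad\Longrightarrow\quad\rho(\tau)\le\big(4C_1+12C_2^2\sqrt{c_*}\big)\sqrt\tau=\frac{C_2\sqrt\tau}2\le\frac1{96}. \tag{17}$$

We claim that

$$\ell(s)\le\frac{C_2}{\sqrt{\max\{s,r_0\}}}\qquad\text{for }0\le s\le\tau_*. \tag{18}$$

By (6) and $A^\top A\preceq I$, we have $\ell(0)\le11/\sqrt{r_0}$. Lemma 6(i) then gives (18) for $s\le\min\{r_0,\tau_*\}$.

Suppose that (18) holds up to some $s_0\in[r_0,\tau_*)$, and let $s_0<\tau\le\min\{2s_0,\tau_*\}$. Since $s_0\ell(s_0)\le C_2\sqrt{s_0}\le\frac12$, Lemma 6(i) gives $\ell\le2C_2/\sqrt{s_0}$ on $[s_0,\tau]$. Consequently,

$$\int_0^\tau\ell^2\le C_2^2(1+\Lambda)+4C_2^2\le6C_2^2\Lambda.$$

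Now (17) and Lemma 6(ii) give $\ell(\tau)\le C_2/\sqrt\tau$. Finitely many doublings prove (18).

By (18), the hypothesis of (17) holds for every $\tau\le\tau_*$, and Lemma 5 gives the first case of the proposition.

If all $G_i=0$, then $\ell(0)\le10$, so $\ell(s)\le20$ for $s\le1/20$. Also $q(\tau)\le\tau\|\mathbb ES\|\le28\tau\Lambda$. Hence $\rho(\tau)\le56\tau\Lambda+800\tau^2\le\frac12$ for $\tau\le c_*/\Lambda$. □

## 7 Discussion

For well-conditioned ridge-separable targets, neither higher derivatives nor polynomially many steps are needed. Lipschitz regularity is borderline in two places in the proof: the integral of $1/\theta$ in Lemma 4, and the integral of $\ell(s)^2\lesssim1/s$. Theorem 2(b) shows that a real obstruction appears just below it.

The results have several limits. They use the representation (1), so they say nothing about general potentials given by a gradient oracle. Hard constraints are excluded, and the universal constants are far too large to guide practice. The dependence on $\kappa$ is linear. Since the conditional law in the lift is Gaussian, Langevin dynamics of any order can be integrated exactly between updates of the auxiliary variables. We do not know whether this yields a $\sqrt\kappa$ bound for convex losses.

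## Organization of the Appendix

Appendix A implements the retention step. Appendix B proves the two corollaries, and Appendix C proves Theorem 2.

## A Additional Details of Algorithm 1

To retain a point with probability $p_f(r,t)$, where $f=f_z$, it suffices to draw a variable $Y\in[-1,1]$ with mean $2p_f(r,t)-1$ and accept with probability $(1+Y)/2$.

For $r\le1$, let $M'=10+G\sqrt{2/(\pi r)}\le M_G(r)$. Draw $\xi$ from the density

$$\frac{(10\xi^2+G|\xi|/\sqrt r)\,g_1(\xi)}{M'}.$$

This is a mixture of symmetrized chi distributions with three and two degrees of freedom. Set

$$Y=\frac{M'}{M_G(r)}\,\operatorname{sgn}(\xi)\,\frac{f'(t+\sqrt r\xi)-f'(t)}{10\sqrt r|\xi|+G}.$$

Admissibility gives $|Y|\le1$, and (6) gives $\mathbb EY=(P_rf)''(t)/M_G(r)$.

For $r=2$, let $\iota=\operatorname{sgn}(t-z)$, draw $v$ uniformly from $[0,2]$, and set

$$Y=-\tfrac14\,\iota\,f'(z+\iota v)\,\mathbf 1\{v\le|t-z|\}.$$

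Then $|Y|\le1$ and $\mathbb EY=-f(t)/8$.

Each point needs at most two new evaluations of $\phi'$. A row therefore uses at most $81$ evaluations per iteration in expectation.

## B Proofs of the Corollaries

### B.1 Inexact Solves

We use the rescaled rows of Section 2.2. Call a quantity *polynomial* if it is bounded by a fixed power of $n\kappa R/\varepsilon$.

Let $P=\sum_i\lambda_ia_ia_i^\top$, and let $x^+$ be the exact solution in Step 4. Suppose that a solver started at the current iterate $x$ returns, with probability at least $1-\zeta$, a point $\widehat x$ with

$$\|\widehat x-x^+\|_P\le\zeta\|x-x^+\|_P.$$

The initial draw is treated in the same way. We show that a polynomial value of $1/\zeta$ gives an $\varepsilon$-accurate output.

Run the exact chain with tolerance $\varepsilon/4$. Its relative entropies are at most $E_0+1$. The Talagrand and Poincaré inequalities then give

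$$\mathbb E\|X_k-\mathbb E_\pi X\|_H^2\le4\kappa(E_0+1)+2\kappa d.$$

Also, $\lambda_i\ge1$ and $\mathbb E\lambda_i\le1/\tau+40/r_0$. By Markov's inequality, outside an event of probability $\varepsilon/4$, all weights and all increments $\|X_{k+1}-X_k\|_H$ are polynomial.

Consider two inputs at $H$-distance $e$. The laws of their anchors and unthinned observations have relative entropy at most $\frac12e^2(1/\eta+40/r_0)$. Couple these draws maximally in the exact and inexact chains, and share the remaining randomness.

As long as the draws agree, both chains have the same least-squares problem. If the solver also succeeds, their distances satisfy

$$e_{k+1}\le\zeta\,\sqrt{\max_i\lambda_i}\,\big(\|X_{k+1}-X_k\|_H+e_k\big).$$

For small $\zeta$, every $e_k$ is thus at most $\zeta$ times a polynomial. By Pinsker's inequality and a union bound, a polynomial $1/\zeta$ makes the total probability of a coupling or solver failure at most $\varepsilon/4$ and gives $e_N\le\varepsilon$. Finally, $X_N$ can be coupled to equal a sample from $\pi$ except with probability $\varepsilon/4$.

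When bounding running times, we stop the algorithm if a weight exceeds its polynomial bound. This event has already been counted.

### B.2 Proof of Corollary 1

For (a), take $w_i=\beta$. Then $U-\frac m2\|Ax\|^2$ is convex, so Assumption 2 holds with $\kappa=\beta/m$. A weighted least-squares problem can be solved to relative error $\zeta$ in time $\widetilde O((\operatorname{nnz}(A)+d^\omega)\log(1/\zeta))$, using row sampling to build a preconditioner (Cohen et al., 2015).

For (b), let $A$ be the incidence matrix without the pinned column, and give every edge the weight $w=\max\{\beta,G^2\Delta\}$. If $u$ is an unpinned endpoint of the edge $i$, the Cauchy–Schwarz inequality gives

$$1=(a_i^\top e_u)^2\le\|a_i\|_{H^{-1}}^2\|e_u\|_H^2\le w\Delta\,\|a_i\|_{H^{-1}}^2.$$

Hence $w\|a_i\|_{H^{-1}}\ge\sqrt{w/\Delta}\ge G$. So (4) holds, and convexity gives $\kappa=w/m$.

Each matrix $P$ is symmetric and diagonally dominant, with polynomial condition number. Such systems can be solved with nearly linear work and polylogarithmic depth (Peng and Spielman, 2014). □

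### B.3 Proof of Corollary 2

Add the $d$ coordinate rows, each with loss $ms^2/2$ and weight $L/2$. Give the original rows the weights $w_i=\beta_i+G_i\sqrt L/\|a_i\|$. The definition of $L$ implies $\sum_{i\le n}w_ia_ia_i^\top\preceq\frac L2I$. Therefore $\frac L2I\preceq H\preceq LI$, condition (4) holds, and Assumption 2 holds with $\kappa=L/\alpha$.

The matrix in Step 4 is $P=D+B^\top B$. Here $D\succeq\frac L{2\tau}I$ is diagonal, and $B$ has rows $\sqrt{\lambda_iw_i}\,a_i^\top$. To solve $Px=c$, solve

$$Mu=BD^{-1}c,\qquad M=I+BD^{-1}B^\top\succeq I,$$

and set $x=D^{-1}(c-B^\top u)$. Passing from the relative error of $u$ in the $M$-norm to that of $x$ in the $P$-norm loses at most the polynomial factor $\|M\|$.

Accelerated coordinate descent, with sampling probabilities proportional to $\sqrt{M_{ii}}$, reduces the expected error by a factor $\zeta$ in $O(\sum_i\sqrt{M_{ii}}\log(1/\zeta))$ steps (Allen-Zhu et al., 2016). With the implicit updates of Lee and Sidford (2013), a step at coordinate $i$ costs $O(\operatorname{nnz}(a_i))$. A solve thus has expected cost

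$$\widetilde O\Big(d+\sum_i\sqrt{M_{ii}}\,\operatorname{nnz}(a_i)\Big).$$

Since $w_i\|a_i\|^2\le L/2$, we have $M_{ii}\le1+\tau\lambda_i$. Whatever the current iterate is,

$$\mathbb E\sqrt{M_{ii}}\le\sqrt2+\sqrt\tau\int r^{-1/2}\,\mathsf m_1(dr)=O(1+\sqrt\tau\Lambda)=O(1)$$

for $\tau=c_*/\Lambda^2$. This proves the claimed running time. □

## C Proof of Theorem 2

### C.1 Lipschitz Perturbations

Take $\Lambda=2\log(2n)$, $\tau=c_*/\Lambda^2$ and $c_0=\sqrt{c_*}/16$. If $X\sim\pi$, then $\sqrt\tau X$ has density proportional to

$$g_\tau(x)\exp\Big(-\sum_if_i(a_i^\top x/2)\Big),\qquad f_i(s)=\phi_i(2s/\sqrt\tau).$$

Each $f_i$ is $\frac14$-Lipschitz and hence $\frac12$-admissible. Section 6.3 therefore applies to the rows $a_i/2$. By (18),

$$\int_0^\tau\ell(s)\,ds\le2C_2\sqrt\tau\le\log2.$$

By Grönwall's inequality, the map from the driving path of (14) to its endpoint is $2\sqrt\tau$-Lipschitz in the Cameron–Martin norm. As in Mikulincer and Shenfeld (2024), the Gaussian log-Sobolev inequality transfers through this map. So $\nu_{\tau,0}$ has log-Sobolev constant at most $4\tau$.

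Moreover, $\sum_i\|f_i-\bar f_i\|_\infty\le\frac n4\sqrt{2r_0}\le1$. The Holley–Stroock perturbation principle and rescaling give $\pi$ a log-Sobolev constant at most $4e^2<30$. Corollary 2 now applies with $L=O(1)$. □

### C.2 Hölder Perturbations

We reduce from MAX-CUT. Take a graph with $k$ vertices and a nonempty edge set $E$, where $k$ is large. Let $\mathcal B$ contain the two vectors $e_u+e_v$ and $e_u-e_v$ for each edge $uv$. Define

$$J(z)=-\sum_{b\in\mathcal B}\cos(b^\top z)=-2\sum_{uv\in E}\cos z_u\cos z_v,\qquad z\in\mathbb R^k.$$

This function is multilinear in the variables $\cos z_u$. When all of them are $\pm1$, it equals four times the size of the corresponding cut, minus $2|E|$. Let $J_*=\max J$. From any $z$ with $J(z)>J_*-2$, rounding these variables one at a time without decreasing $J$ produces a maximum cut.

**Construction.** Set

$$M=\lceil k^{10/(1-\sigma)}\rceil,\qquad n=4|E|M,\qquad\theta=n^{-(1+\sigma)/4}.$$

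Introduce a coordinate $y_{b,j}$ for each $b\in\mathcal B$ and $j\le M$, and let

$$U(y,z)=\frac{\|y\|^2+\|z\|^2}2+\theta\sum_{b,j}\Big[\cos(\sqrt n\,y_{b,j})-\cos(\sqrt n\,y_{b,j}+b^\top z)\Big].$$

This potential has $n$ ridge terms, with rows $(e_{b,j},0)$ and $(e_{b,j},b/\sqrt n)$. The $y$-block of $A$ has squared norm $2$, and the $z$-block has squared Frobenius norm $1$. Hence $\|A\|^2\le3$.

The row norms lie in $[1,\sqrt{3/2}]$, so normalizing the rows does not increase $\|A\|$. After normalization, each loss has $\sigma$-Hölder seminorm at most $3\theta n^{\sigma/2}=3n^{-(1-\sigma)/4}$.

**The marginal of $z$.** Let $Y\sim\mathcal N(0,1)$ and $Z=\theta[\cos(\sqrt nY)-\cos(\sqrt nY+t)]$. Uniformly in $t$,

$$|Z|\le2\theta,\qquad\mathbb EZ=O(\theta e^{-n/2}),\qquad\mathbb EZ^2=\theta^2(1-\cos t)+O(\theta^2e^{-2n}).$$

Therefore $\log\mathbb Ee^{-Z}=\frac12\theta^2(1-\cos t)+O(\theta^3)$. Integrating out $y$ shows that $z$ has density proportional to

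$$g_1(z)\exp\Big(\tfrac12M\theta^2\big[J(z)+O(|E|\theta)\big]\Big).$$

Our choices give $M\theta^2=n^{(1-\sigma)/2}/(4|E|)\ge k^3/2$ and $|E|\theta=o(1)$.

**Concentration.** The maximum of $J$ is attained in $\{0,\pi\}^k$, and $J$ is $4|E|$-Lipschitz in the maximum norm. The set $\{J\ge J_*-\frac14\}$ thus contains a cube of Gaussian mass $e^{-O(k\log k)}$. It follows that

$$\mathbb P\big(J(z)\le J_*-1\big)\le\exp\Big(O(k\log k)-\tfrac14k^3\big(\tfrac34-o(1)\big)\Big)=o(1).$$

A Euclidean error of $1/n$ changes $J$ by at most $1/M$. A $(1/n)$-accurate sample therefore yields a maximum cut with probability $1-o(1)$. For fixed $\sigma$, the construction has size polynomial in $k$, so a polynomial-time sampler would imply $\mathsf{NP}=\mathsf{RP}$. □
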